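# When Are Hits Enough? A Universal Hit Rate Threshold for Screens with Sharp Activity Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In a high throughput screen, many cells are sorted by activity but few can be sequenced. Weinstein et al. (2025) propose sequencing only the active cells, and suggest doing so when the hit rate is under roughly 25%. Their theory needs a smooth likelihood, so it does not cover an active region whose sharp boundary must be located. We determine the cutoff for that case. It is

$$1-\frac{6}{\pi^2}\approx 39.2\%.$$

At or below this hit rate, sequencing only hits asymptotically maximizes expected information gain among all adaptive designs. This holds in every dimension, for all smoothly parameterized regions, and uniformly over log-concave priors. At any higher hit rate, the loss from sequencing only hits can be arbitrarily large. We also find the exact cutoff in each dimension for noiseless assays with uniform priors. At hit rate $\rho$ below the cutoff, each sequenced hit is worth at least $0.392/\rho$ representative cells.

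---

A cell sorter lets an experimenter choose the label of a training example before paying to see its sequence. Weinstein et al. [1] exploit this in their method LeaVS, which spends the whole sequencing budget on active cells. Their intuition is geometric: active sequences occupy a small region, and hits reveal where it is.

Their optimality proof uses the Bernstein-von Mises theorem. That theorem fails when activity jumps at a boundary that moves with the parameter. The posterior then contracts at rate $1/n$ onto a random polytope, and there is no information matrix to optimize.

We ask how rare hits must be for the recommendation to hold in this setting. One might expect the answer to depend on the shape of the region, or to shrink to zero with the number of parameters. In fact a single number works for all such models, and we compute it exactly.

## 1 Problem Setup and Approach

We use the measurement-limited model of [1]. Sequences follow a known library distribution $\mathrm p(x)$, and

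$$\mathrm p_\theta(y=1\mid x)=h_\theta(x)\,\mathbb I(x\in S_\theta),\qquad S_\theta=\{x: g_\theta(x)\ge 0\}.$$

The parameter lies in a convex body $\Theta\subset\mathbb R^d$, and its true value $\theta_0$ is drawn from a prior. Sorting has revealed the hit rate, so $\mathrm p_\theta(y=1)=\rho\in(0,1)$ for every $\theta$. The assay is *noiseless* if $h\equiv1$.

A *positive read* is an independent draw from $\mathrm p_{\theta_0}(x\mid y=1)$. A *negative read* is one from $\mathrm p_{\theta_0}(x\mid y=0)$. A *design* $A$ makes $n$ reads and may choose each read's type using earlier results. Its expected information gain $\mathrm{EIG}_n(A)$ is the mutual information between $\theta_0$ and the data. We write $\mathrm{EIG}_n(q)$ for the fixed design with $\lceil qn\rceil$ positive reads.

**Baseline.** A pairwise comparison suggests a cutoff of one half. In a noiseless assay, $S_{\theta_0}\setminus S_\theta$ and $S_\theta\setminus S_{\theta_0}$ have the same mass $\delta$. A positive read refutes $\theta$ with probability $\delta/\rho$, and a negative read does so with probability $\delta/(1-\rho)$.

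Information does not follow this comparison. Let the active region consist of all but one of $k$ blocks of equal mass, with the missing block uniformly random. A positive read gives $\log\frac{k}{k-1}$ nats, and a negative read gives $\frac{\rho\log k}{(1-\rho)(k-1)}$. At any hit rate, the negative read wins for large $k$. A valid cutoff must therefore use the geometry of the model.

**Contributions.** We prove that $q=1$ is asymptotically optimal whenever $\rho\le 1-6/\pi^2$ (Theorem 1), and that this constant cannot be raised (Theorem 2). We then bound the gain over other allocations, and the resulting prediction error, with explicit constants (Theorem 3).

## 2 Related Work

The closest result is Proposition 3 of [1]. It treats regular models and fixed allocations, under a condition on unknown information matrices. The 25% rule and the estimated speedup $1/(3\rho)$ come from further approximations. Our condition involves only the observed hit rate.

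Niu et al. [2] show that positive and unlabeled data can yield better error upper bounds than positive and negative data. Mansouri and Ben-David [3] give nearly matching worst-case sample complexity bounds for positive-unlabeled learning. Neither type of bound identifies the best design for a given model. In cognitive science, sparsity of hypotheses is used to explain a preference for positive evidence, with one half as the dividing line [4, 5]. Lin et al. [6] design nonregular experiments using Hellinger information, a pairwise criterion like the baseline above.

Poisson limits for likelihoods with jumps are classical [7, 8]. Kabluchko et al. [9] obtain the limiting polytope for affine images of a convex body. We do not claim this limit as new. Amari [10] found the $d/n$ learning curve for noiseless classifiers trained on random examples.

The two integrals we compare are the cumulative residual entropy [11] and the cumulative entropy [12], whose values at the exponential law are known. We compare them by the convex transformation method of van Zwet [13]. The resulting inequality resembles Grünbaum's [14]. The entropic analogues in [15] concern a different quantity, the differential entropy of a truncated variable. Replacing reads one at a time adapts a standard argument for comparing channels [16].

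## 3 Method

### 3.1 The value of one read

We first describe the idea informally, for a noiseless assay. Let $m(x)$ be the posterior probability that $x\in S_\theta$, and let $\phi(t)=-t\log t$. One more positive or negative read yields information

$$I_1=\frac1\rho\int\phi(m)\,d\mathrm p,\qquad I_0=\frac1{1-\rho}\int\phi(1-m)\,d\mathrm p .$$

After many reads, only sequences near the edge contribute. Along a line that crosses the edge, $m$ is the distribution function of the edge's position. Each earlier read confines $\theta$ to an approximate half-space, so this distribution is approximately log-concave. That limits how skewed it can be.

### 3.2 Comparing the two sides

Call a probability measure $\mu$ *$1/d$-concave* if $\mu^{1/d}$ is concave along Minkowski combinations of sets of positive measure. For $d=\infty$ we mean log-concave. Uniform measures on convex bodies in $\mathbb R^d$ are $1/d$-concave. Each class is closed under linear images and weak limits [17]. Define

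$$c_d=\sum_{j\ge1}\frac{(d+1)^2}{j\,(jd+1)(jd+d+1)},\qquad \rho_d=\frac{c_d}{1+c_d}.$$

Every term decreases with $d$. Thus $c_d$ decreases from $c_1=1$ to $c_\infty=\sum_j \frac1{j^2(j+1)}=\frac{\pi^2}6-1$, and $\rho_d$ decreases from $1/2$ to $\rho_\infty=1-6/\pi^2$.

**Lemma 1 (Two-sided comparison).** *Let $1\le d\le\infty$, and let $M$ be the distribution function of a $1/d$-concave law on $\mathbb R$. Then*

$$c_d\int\phi(M(r))\,dr\;\le\;\int\phi(1-M(r))\,dr\;\le\;\frac1{c_d}\int\phi(M(r))\,dr .$$

The proof is in Appendix A.1. The lemma suggests that $I_1\ge I_0$ whenever $\rho/(1-\rho)\le c_d$. To turn this into a theorem, we must control the approximations uniformly over priors and adaptive histories.

## 4 Theory

### 4.1 Sharp edges

All derivatives are with respect to $\theta$.

**Assumption 1 (Sharp edge).** There are constants $0<b\le1\le B$ such that:

- **(a)** For every $x$, we have $b\le h_\theta(x)\le1$, and $g_\theta(x)$ and $\log h_\theta(x)$ have gradient and Hessian of norm at most $B$. The same derivative bounds hold for $\log(1-h_\theta(x))$, unless $h_\theta(x)=1$ for all $\theta$.
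- **(b)** $\mathrm p(S_\theta\triangle S_{\theta'})\ge b|\theta-\theta'|$ for all $\theta,\theta'$.
- **(c)** $\mathrm p(|g_\theta(X)|\le t)\le Bt$ for all $\theta$ and $t>0$. There are finite measures $\nu_\theta$ on $\mathbb R^d$ such that, whenever $\theta_n\to\theta$, the measures
$$E\mapsto n\,\mathbb E_{\mathrm p}\big[h_{\theta_n}(X)\,\mathbb I\big((n g_{\theta_n}(X),\nabla g_{\theta_n}(X))\in E\big)\big]$$
converge vaguely to $dr\,\nu_\theta(du)$ on $\mathbb R\times\mathbb R^d$.

Part (b) says that every change of parameter moves the edge. Part (c) says that the library has a continuous density across the edge. An example is an ellipsoid of unknown center and shape, lying inside a bounded library with smooth positive density, with $h_\theta=\rho/\mathrm p(S_\theta)<1$.

**Assumption 2 (Prior).** The prior density is proportional to $w(\theta)\kappa(\theta)$. Here $w$ is a fixed, continuous, positive function on $\Theta$. The factor $\kappa$ is any log-concave probability density supported in $\Theta$, and may depend on $n$.

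This covers diffuse priors, and also priors as informative as the screen itself. We speak of the *flat case* when $h$ does not depend on $\theta$ and $\kappa$ ranges only over uniform densities on convex bodies. Set

$$(c,\rho_*)=(c_d,\rho_d)\ \text{ in the flat case},\qquad (c,\rho_*)=(c_\infty,\rho_\infty)\ \text{ otherwise}.$$

Both assumptions are in force from now on.

### 4.2 The threshold

Write $y=\xi\,\mathbb I(x\in S_\theta)$ with $\xi\sim\mathrm{Bernoulli}(h_\theta(x))$. An *annotated* negative read reveals $\xi$ as well as $x$. Annotation can only help a competitor of $q=1$, and it changes nothing in a noiseless assay. Let $I_1$ and $I_0$ be the information in one more positive read and one more annotated negative read, under the current posterior.

**Proposition 1 (Exchange rate).** *There is a sequence $\varepsilon_n\to0$ such that, for every $\kappa$ and after any design with $n$ reads whose negative reads are annotated,*

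$$\mathbb E\big(c(1-\rho)I_0-\rho I_1\big)_+\le\frac{\varepsilon_n}{n},\qquad \mathbb E\big(c\rho I_1-(1-\rho)I_0\big)_+\le\frac{\varepsilon_n}{n}.$$

The proof is in Appendices A.2 and A.3. Since the error is $o(1/n)$, we can afford to exchange all $n$ reads. Define the regret of sequencing only hits by

$$\mathcal R_n=\sup_\kappa\,\sup_A\,\big[\mathrm{EIG}_n(A)-\mathrm{EIG}_n(1)\big].$$

**Theorem 1 (Hits are enough).** *If $\rho\le1-6/\pi^2$, then $\mathcal R_n\to0$. In the flat case, the same holds for all $\rho\le\rho_d$.*

**Theorem 2 (The thresholds are exact).** *Let $\rho_d<\rho<1$. There is a noiseless $d$-parameter model satisfying Assumption 1, and a $\Delta>0$, such that for all large $n$:*

1. *under the uniform prior on $\Theta$, a two-stage design gains at least $\Delta$ more than $q=1$;*
2. *under the uniform prior on a suitable simplex of size of order $1/n$, the fixed design $q=0$ gains at least $\Delta$ more than $q=1$.*

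*For every $\rho>1-6/\pi^2$, there are noiseless models with $\liminf_n\mathcal R_n$ arbitrarily large.*

The proofs are in Appendices A.4 and A.5. Together, the theorems say that the worst limiting regret over all models jumps from zero to infinity at $1-6/\pi^2$.

### 4.3 Efficiency

**Theorem 3 (Size of the gain).** *Fix a prior with continuous positive density on $\Theta$. Let $\rho\le\rho_*$ and $\tau=\rho/(1-\rho)$. Then $\mathrm{EIG}_n(1)=d\log n+C_0+o(1)$ for a constant $C_0$. For each $q\in(0,1)$,*

$$\liminf_n\,[\mathrm{EIG}_n(1)-\mathrm{EIG}_n(q)]\ \ge\ -d\log\big(q+(1-q)\tau/c\big).$$

*If the assay is noiseless, then also*

$$\limsup_n\,[\mathrm{EIG}_n(1)-\mathrm{EIG}_n(q)]\ \le\ -d\log\big(q+(1-q)\tau c\big).$$

*In that case, after $n$ positive reads, the expected log loss $L_n$ of the posterior predictive on a fresh library sequence satisfies*

$$\frac{d\rho}{1-\rho_d}-o(1)\ \le\ nL_n\ \le\ \frac{d\rho}{\rho_d}+o(1).$$

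The proof is in Appendix A.6. Representative sampling has $q=\rho$, where the lower bound equals $d\log(\rho_*/\rho)$. Sequencing only hits therefore multiplies the effective sample size by at least $\rho_*/\rho>0.392/\rho$. For a noiseless assay the multiplier is at most $(1-\rho_d)/\rho<0.608/\rho$. The bounds on $L_n$ improve on Amari's curve $d/n$ by the same factors.

## 5 Results

### 5.1 Numerical values

| Parameters $d$ | 1 | 2 | 3 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $c_d$ | 1 | 0.841 | 0.781 | 0.688 | 0.649 | 0.645 |
| Cutoff $\rho_d$ | 50% | 45.7% | 43.8% | 40.8% | 39.4% | 39.2% |

The pairwise cutoff of one half is correct only when $d=1$. At a hit rate of 1%, a sequenced hit from a noiseless assay is asymptotically worth between 39 and 61 representative cells.

### 5.2 A screen in which negatives win

The model behind Theorem 2 has flat edges. Let $u_1,\dots,u_d$ be the coordinate vectors and $u_0=-\sum_{j\ge1}u_j$. Let $\Theta$ be the centered ball of radius $1/(2\sqrt d)$. A sequence is a triple $(j,\sigma,r)$ with $0\le j\le d$, $\sigma=\pm1$, and $r$ uniform on $[-1,1]$. Set

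$$h\equiv1,\qquad g_\theta(j,\sigma,r)=\sigma\,u_j\cdot\theta-r .$$

Each type $(j,+)$ has library mass $a$, and each type $(j,-)$ has mass $\beta a$, where $0<\beta\le1$. Since $\sum_j u_j=0$, the active mass does not depend on $\theta$. For small $a$, divide the remaining mass between two sequences with $g\equiv1$ and $g\equiv-1$ so that the hit rate is $\rho$. Assumption 1 holds, with $\nu=\frac a2\sum_j(\delta_{u_j}+\beta\delta_{-u_j})$.

Occasionally the rare types $(j,-)$ confine $\theta$ to a simplex. Common negative reads then cut this simplex from its faces, while common positive reads cut it from its vertices. This is the extremal case of Lemma 1.

## 6 Discussion

When the task is to locate a sharp boundary, the recommendation of [1] holds over a wider range than their rule of thumb suggests. Its validity can be checked from the sorter's counts. Below the threshold, adapting the allocation during sequencing gains nothing asymptotically.

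**Limitations and assumptions.** The limits are taken with $d$ fixed. The library must be effectively continuous at the resolution $1/n$, which is an idealization for discrete sequences. Parameter directions that leave the edge in place are excluded. Optimality refers to information about $\theta$, while for prediction we prove only the bounds in Theorem 3.

**Future directions.** Theorem 2 uses either a second stage or an informative prior. If both $q$ and the prior are held fixed, we do not know whether the guarantee extends from $1-6/\pi^2$ up to $1/2$.

---

# Supplementary Materials

## A Proofs

Constants $C$ may change between lines. They depend on the model and on $w$, but not on $n$, $\kappa$ or the design.

### A.1 Proof of Lemma 1

For a point mass, both integrals vanish. Otherwise the law has a log-concave density, so its tails decay at least exponentially and both integrals are finite.

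Put $\alpha=1/d$ and $Q=M^{-1}$. Where $M>0$, the function $M^\alpha$ is concave ($\log M$ if $\alpha=0$). Hence $Q(t)$ is a convex function of $t^\alpha$ (of $\log t$ if $\alpha=0$). So $Q'(t)=t^{\alpha-1}\omega(t)$ almost everywhere, with $\omega\ge0$ nondecreasing. With $\psi(t)=\phi(1-t)-c_d\phi(t)$, we have

$$\int\psi(M(r))\,dr=\int_0^1\psi(t)\,t^{\alpha-1}\omega(t)\,dt .$$

The expansion $\phi(1-t)=\sum_{j\ge1}(t^j-t^{j+1})/j$ and direct integration give

$$\int_0^1\phi(1-t)t^{\alpha-1}dt=\sum_{j\ge1}\frac1{j(j+\alpha)(j+1+\alpha)},\qquad\int_0^1\phi(t)t^{\alpha-1}dt=\frac1{(1+\alpha)^2}.$$

Their ratio is $c_d$, so $\int_0^1\psi(t)t^{\alpha-1}dt=0$.

The function $\chi(t)=-\log(1-t)/t$ is increasing. Therefore $\phi(1-t)/\phi(t)=\chi(t)/\chi(1-t)$ is increasing, and $\psi$ changes sign once, from negative to positive, at some $t_0$. It follows that $\psi(t)(\omega(t)-\omega(t_0))\ge0$ for all $t$. Integrating against $t^{\alpha-1}$ gives $\int\psi(M)\,dr\ge0$, which is the first inequality. Reflecting the law gives the second. ∎

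### A.2 Two estimates

In A.2 to A.4, negative reads are annotated. Relative to $\mathrm p$, a positive read has density $h_\theta\mathbb I_{S_\theta}/\rho$. A negative read has density $h_\theta\mathbb I_{S_\theta^c}/(1-\rho)$ on $\{\xi=1\}$ and $(1-h_\theta)/(1-\rho)$ on $\{\xi=0\}$.

We generate the reads in advance as two i.i.d. lists given $\theta_0$, one of each type. A design uncovers an initial segment of each list. Let $\Pi$ be the posterior after $n$ reads, and define

$$s=\Big(\int|\theta-\theta_0|^4\,d\Pi(\theta)\Big)^{1/4},\qquad m(x)=\Pi(\theta: x\in S_\theta).$$

**Lemma 2 (Concentration).** *For every design there is an estimator with $\mathbb E|\hat\theta-\theta_0|^4\le Cn^{-4}$. Consequently $\mathbb Es^4\le Cn^{-4}$.*

*Proof.* For either read type, the squared Hellinger distance satisfies

$$|\theta-\theta'|/C\le H^2(\theta,\theta')\le C|\theta-\theta'|.$$

For the lower bound, integrate over $S_\theta\triangle S_{\theta'}$ and use $h\ge b$ with Assumption 1(b). For the upper bound, bound $H^2$ by the $L^1$ distance. Then use that $h$ is Lipschitz and that $S_\theta\triangle S_{\theta'}\subset\{|g_\theta|\le B|\theta-\theta'|\}$.

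Every Hellinger ball is therefore covered by a bounded number of balls of half the radius. Under this condition, the Le Cam-Birgé theorem [18, 19] provides an estimator from $k$ i.i.d. observations with $\mathbb P_\theta(kH^2(\hat\theta,\theta)>t)\le Ce^{-t/C}$ for all $\theta$, $k$ and $t$.

Apply it to the first $\lceil n/2\rceil$ entries of each list. The design has seen at least one of these two samples, and we use the corresponding estimator. Its error is at most the larger of the two errors, which proves the first claim.

Given the data, $\theta_0$ has law $\Pi$. The triangle inequality then gives $\mathbb Es^4\le16\,\mathbb E|\hat\theta-\theta_0|^4$. ∎

**Lemma 3 (Only the edge matters).** *Let $J_1=\int h_{\theta_0}\phi(m)\,d\mathrm p$ and $J_0=\int h_{\theta_0}\phi(1-m)\,d\mathrm p$. Then*

$$|\rho I_1-J_1|+|(1-\rho)I_0-J_0|\le Cs^2,\qquad J_0+J_1\le Cs .$$

*Sequences with $|g_{\theta_0}(x)|>t$ contribute at most $Cs^2/t$ to $J_0+J_1$.*

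*Proof.* If $S_\theta$ and $S_{\theta_0}$ disagree at $x$, then $B|\theta-\theta_0|\ge|g_{\theta_0}(x)|$. By Markov's inequality,

$$D(x):=\sqrt{\min(m(x),1-m(x))}\le\min\big(1,\ (Bs/g_{\theta_0}(x))^2\big).$$

Assumption 1(c) and the layer cake formula now give $\int D\,d\mathrm p\le Cs$ and $\int_{|g_{\theta_0}|>t}D\,d\mathrm p\le Cs^2/t$. Both $\phi(m)$ and $\phi(1-m)$ are at most $CD$. This proves the claims about $J_0+J_1$.

For $F\ge0$, write $\mathrm{Ent}(F)=\mathbb E_\Pi[F\log F]-\mathbb E_\Pi F\log\mathbb E_\Pi F$. Then

$$\rho I_1=\int\mathrm{Ent}(h_\theta\mathbb I_{S_\theta})\,d\mathrm p,\qquad(1-\rho)I_0=\int\big[\mathrm{Ent}(h_\theta\mathbb I_{S_\theta^c})+\mathrm{Ent}(1-h_\theta)\big]\,d\mathrm p .$$

For every constant $F_0>0$,

$$\mathrm{Ent}(F)\le\mathbb E_\Pi[F\log(F/F_0)-F+F_0]\le\mathbb E_\Pi(F-F_0)^2/F_0 .\tag{1}$$

Taking $F_0=1-h_{\theta_0}$ and using Assumption 1(a) gives $\mathrm{Ent}(1-h_\theta)\le Cs^2$. This term is zero where $h\equiv1$.

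For a posterior event $E$ of probability $p>0$,

$$\mathrm{Ent}(h_\theta\mathbb I_E)=p\,\mathrm{Ent}(h_\theta\mid E)+\mathbb E_\Pi[h_\theta\mid E]\,\phi(p).$$

The first term is at most $Cs^2$, by (1) with $F_0=h_{\theta_0}$. Hölder's inequality gives $|\mathbb E_\Pi[h_\theta\mid E]-h_{\theta_0}|\le Bsp^{-1/4}$. Also $p^{-1/4}\phi(p)\le C\sqrt{\min(p,1-p)}$.

Apply these bounds to $E=\{\theta:x\in S_\theta\}$ and to its complement. The total error at $x$ is at most $Cs^2+CsD(x)$, which integrates to at most $Cs^2$. ∎

### A.3 Proof of Proposition 1

By Lemmas 2 and 3, it suffices to prove that $\mathbb E Z_n\to0$ uniformly, where

$$Z_n=n(cJ_0-J_1)_++n(cJ_1-J_0)_+ .$$

**Step 1: a good event.** For the observed sequences, put $r_i=ng_{\theta_0}(x_i)$ and $u_i=\nabla g_{\theta_0}(x_i)$. For $T\ge1$, let $G_T$ be the event

$$ns\le T,\qquad\min_i|r_i|\ge1/T,\qquad\kappa(\theta_0)\ge e^{-T}\sup\kappa .$$

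Each condition fails with probability at most $C/T$:

- For the first, use Lemma 2.
- For the second, take a union bound over the first $n$ entries of both lists and use Assumption 1(c).
- For the third, every log-concave density on $\mathbb R^d$ satisfies $\int\kappa\log(\sup\kappa/\kappa)\le d$ [20]. The prior density is at most $C\kappa$, so Markov's inequality applies.

Since $Z_n\le Cns$, the Cauchy-Schwarz inequality gives $\mathbb E[Z_n;G_T^c]\le C/\sqrt T$.

It remains to show, for fixed $T$, that $Z_n\to0$ along every sequence of configurations $(\kappa,\theta_0,\text{data})$ lying in $G_T$. We show that every subsequence has a further subsequence on which this holds.

**Step 2: the posterior is nearly log-concave.** Let $\mu_n$ be the posterior law of $z=n(\theta-\theta_0)$, and let $R=n^{1/4}$. Then $\mu_n(|z|>R)\le T^4/n$.

The design's choices cancel from the posterior. Its density is proportional to $w\kappa e^{\ell}$ times indicators prescribing the sign of $g_\theta(x_i)$ for each read with $\xi_i=1$. Here $\ell$ is a sum of $n$ terms of the form $\log h_\theta(x_i)$ or $\log(1-h_\theta(x_i))$.

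Uniformly on $|z|\le R$, Taylor's theorem and the continuity of $w$ give

$$we^\ell=\text{const}\cdot e^{\lambda\cdot z}(1+o(1)),\qquad\lambda=\nabla\ell(\theta_0)/n,\quad|\lambda|\le B.$$

On the same set, for every $x$,

$$\big|ng_{\theta_0+z/n}(x)-ng_{\theta_0}(x)-\nabla g_{\theta_0}(x)\cdot z\big|\le\frac{B}{2\sqrt n}.\tag{2}$$

Let $V$ be the set of $z$ with $|z|\le R$ that satisfy the sign constraints. Define the convex set

$$K=\{|z|\le R:\ 1+u_i\cdot z/r_i\ge0\text{ for all }i\text{ with }\xi_i=1\}.$$

Put $\eta=BT/\sqrt n$. Dividing (2) by $|r_i|\ge1/T$ shows that

$$(1-\eta)K\subset V\subset(1+\eta)K$$

within the domain $\{z:\theta_0+z/n\in\Theta\}$.

Let $\gamma(z)=\kappa(\theta_0+z/n)e^{\lambda\cdot z}$, which vanishes outside that domain, and let $\zeta=(1-\eta)/(1+\eta)$. Log-concavity of $\kappa$ and the third condition of $G_T$ give

$$\gamma(\zeta z)\ge e^{-(1-\zeta)(T+2BR)}\,\gamma(z)\qquad\text{for }|z|\le2R .$$

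Because $\eta R\to0$,

$$\int_{(1-\eta)K}\gamma=\zeta^d\int_{(1+\eta)K}\gamma(\zeta z)\,dz\ \ge\ (1-o(1))\int_{(1+\eta)K}\gamma .$$

Both $V$ and $K$ lie between these two dilates. Hence $\mu_n$ is within $o(1)$ in total variation of the law with density proportional to $\gamma\mathbb I_K$. This law is log-concave. In the flat case $\lambda=0$, and it is uniform on a convex body.

**Step 3: passing to the limit.** The $\mu_n$ have bounded fourth moments. Pass to a subsequence on which $\mu_n\to\mu$ weakly and $\theta_0\to\theta_*$. By Step 2, $\mu$ is log-concave, and it is $1/d$-concave in the flat case. Put $M_u(r)=\mu(z: r+u\cdot z\ge0)$.

At $(r,u)=(ng_{\theta_0}(x),\nabla g_{\theta_0}(x))$, inequality (2) gives

$$\mu_n\big(r+u\cdot z\ge\tfrac{B}{\sqrt n}\big)-\tfrac{T^4}{n}\ \le\ m(x)\ \le\ \mu_n\big(r+u\cdot z\ge-\tfrac{B}{\sqrt n}\big)+\tfrac{T^4}{n}.$$

Both bounds converge to $M_u(r)$ along every sequence $(r_n,u_n)\to(r,u)$, provided $\mu(r+u\cdot z=0)=0$. For each $u$, this excludes only countably many $r$.

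Assumption 1(c) and the extended continuous mapping theorem therefore give convergence of the parts of $nJ_1$ and $nJ_0$ with $|r|\le T'$, for every $T'$. By Lemma 3, the remaining parts are at most $CT^2/T'$. Letting $T'\to\infty$, we obtain the finite limits

$$nJ_1\to\iint\phi(M_u(r))\,dr\,\nu_{\theta_*}(du),\qquad nJ_0\to\iint\phi(1-M_u(r))\,dr\,\nu_{\theta_*}(du).$$

Each $M_u$ is the distribution function of $-u\cdot z$ under $\mu$, so Lemma 1 applies to it. Thus $Z_n\to0$. ∎

### A.4 Proof of Theorem 1

Fix a design $A$ and condition on any randomness it uses. Let $A_k$ follow $A$ for $k$ reads and then make $n-k$ positive reads. Then $A_n=A$, and $A_0$ is the design $q=1$.

The designs $A_k$ and $A_{k-1}$ can be coupled to share their first $k-1$ and last $n-k$ reads. These shared reads are the output of a design with $n-1$ reads, and they determine the type of read $k$. Given the shared reads and $\theta_0$, read $k$ is a fresh draw of that type. The chain rule for mutual information gives

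$$\mathrm{EIG}_n(A_k)-\mathrm{EIG}_n(A_{k-1})\le\mathbb E(I_0-I_1)_+ ,$$

where $I_0$ and $I_1$ are computed from the posterior given the shared reads.

The condition $\rho\le\rho_*$ means $\rho\le c(1-\rho)$, so $\rho(I_0-I_1)\le c(1-\rho)I_0-\rho I_1$. Summing over $k$ and applying Proposition 1 yields

$$\mathcal R_n\le\frac{n\,\varepsilon_{n-1}}{\rho\,(n-1)}\to0 .$$

Removing annotations can only lower $\mathrm{EIG}_n(A)$, and it leaves $\mathrm{EIG}_n(1)$ unchanged. ∎

### A.5 Proof of Theorem 2

We use the model of Section 5.2.

**One read on a simplex.** Suppose $\theta$ is uniform on

$$\Sigma=\{\theta:u_j\cdot\theta\le t_j,\ 0\le j\le d\}\subset\Theta .$$

Put $L=\sum_jt_j$ and $v=(d+1)aL/2$. Each $(t_j-u_j\cdot\theta)/L$ is a barycentric coordinate, so it exceeds $1-t$ with probability $t^d$ for $t\in[0,1]$.

For each type, the label is uncertain on an interval of $r$ of length $L$. Rescale that interval to $t\in[0,1]$. Then $m=1-t^d$ for type $(j,+)$, and $m=t^d$ for type $(j,-)$. By the integrals in A.1,

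$$\int_0^1\phi(t^d)\,dt=\frac d{(d+1)^2},\qquad\int_0^1\phi(1-t^d)\,dt=\frac{c_d\,d}{(d+1)^2}.$$

Therefore

$$I_1=\frac{vd}{(d+1)^2}\cdot\frac{c_d+\beta}{\rho},\qquad I_0=\frac{vd}{(d+1)^2}\cdot\frac{1+\beta c_d}{1-\rho}.$$

Since $\rho/(1-\rho)>c_d$, we can fix $\beta>0$ small enough that $I_0-I_1=\delta_0v$ with $\delta_0>0$.

**Many reads.** Reads are conditionally independent, so $k$ positive reads give at most $kI_1$.

The information in $k$ negative reads is the expectation of $-\log$ of the fraction of $\Sigma$ consistent with them. If $x_i$ is the only read with an uncertain label, that fraction is $1-m(x_i)$. Given $\theta_0$, each read has an uncertain label with probability at most $2v/(1-\rho)$. Summing over these $k$ disjoint events shows that the information is at least

$$kI_0\Big(1-\frac{2kv}{1-\rho}\Big).$$

Negative reads thus lead by at least $\delta_0kv-C(kv)^2$. So there are $\epsilon,\Delta_0>0$, depending only on $d,\beta,\rho$, such that

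$$\text{$k$ negative reads lead by at least $\Delta_0$ whenever }kv\in[\epsilon,3\epsilon].\tag{3}$$

Taking $k=n$ and a prior simplex with $v=\epsilon/n$ proves part 2.

**The two-stage design.** Let $k=\lfloor n/2\rfloor$, and first make $n-k$ positive reads. If the posterior is uniform on a simplex $\Sigma$ of the above form with $kv\in[\epsilon,3\epsilon]$, finish with negative reads. Otherwise finish with positive reads. By (3) and the chain rule, it suffices to show that the switch has probability bounded away from zero.

Call $g_{\theta_0}(x)$ the margin of a read. For $\delta>0$, consider the event that, for every $j$:

- the smallest margin of type $(j,-)$ lies in $[\delta/n,2\delta/n]$;
- no margin of type $(j,+)$ is below $2d\delta/n$.

The counts in these ranges converge to independent Poisson variables, so the probability of this event has a positive limit.

On this event the types $(j,-)$ define a simplex with $nL/(d+1)\in[\delta,2\delta]$. Inside that simplex,

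$$u_j\cdot(\theta-\theta_0)=-\sum_{i\ne j}u_i\cdot(\theta-\theta_0)\ge-2d\delta/n ,$$

so the reads of type $(j,+)$ impose no further constraint. For interior $\theta_0$ and large $n$, the simplex lies in $\Theta$. Choosing $\delta$ with $(d+1)^2a\delta=5\epsilon$ gives $kv\in[\epsilon,3\epsilon]$ for large $n$. This proves part 1.

**Unbounded regret.** Given $\rho>\rho_\infty$, choose $d$ with $\rho_d<\rho$. Place $N$ copies of the model on disjoint sets of sequences, each with its own parameter, taking $a$ small enough to keep the hit rate at $\rho$. Use the uniform prior on a product of $N$ simplices from part 2.

The set of consistent parameters is a product, so the information gain of a fixed design is a sum over copies. Since $\Delta_0$ does not depend on $a$, we obtain $\liminf_n\mathcal R_n\ge N\Delta_0$. ∎

### A.6 Proof of Theorem 3

**Expansion at $q=1$.** Let $w$ be the prior density, extended by zero, and let $\mathcal L_n$ be the likelihood of $n$ positive reads. The posterior density at $\theta_0$ is $n^d/W_n$, where

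$$W_n=\int\frac{(w\mathcal L_n)(\theta_0+z/n)}{(w\mathcal L_n)(\theta_0)}\,dz .$$

Hence $\mathrm{EIG}_n(1)=d\log n-\mathbb E\log w(\theta_0)-\mathbb E\log W_n$. We show that $\log W_n$ is uniformly integrable and converges in law.

For $\epsilon\le1$, every $r_i$ exceeds $B\epsilon$ with probability at least $1-C\epsilon$. On this event, all parameters within $\epsilon/n$ of $\theta_0$ have likelihood ratio at least $e^{-B}$. Since $\Theta$ is a convex body, $W_n\ge\epsilon^d/C$.

For the upper tail, consider the ball of radius $R/n$ around the estimator of Lemma 2. Its subset where the posterior density is below $n^d/t$ has posterior mass at most $CR^d/t$. Thus, for all $R$ and $t$,

$$\mathbb P(W_n>t)\le CR^{-4}+CR^d/t .$$

Together, these bounds give $\log W_n$ exponential tails, uniformly in $n$.

Now condition on an interior $\theta_0$. By Assumption 1(c), the points $(r_i,u_i)$ converge to a Poisson process $\mathcal P$ with intensity $\rho^{-1}dr\,\nu_{\theta_0}(du)$ on $r>0$. Let $W_n^R$ be the part of $W_n$ from $|z|\le R$. By (2) and the law of large numbers, it converges in law to

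$$W^R=\int_{|z|\le R}e^{\lambda\cdot z}\,\mathbb I\big(r+u\cdot z\ge0\ \text{for all }(r,u)\in\mathcal P\big)\,dz ,$$

where $\lambda=\mathbb E[\nabla\log h_{\theta_0}(X)\mid y=1]$. This convergence persists after averaging over $\theta_0$.

Lemma 2 gives $\mathbb E[1-W_n^R/W_n]\le CR^{-4}$ uniformly in $n$. So $W_n$ converges in law to $\lim_{R\to\infty}W^R$, which is positive and finite by the tail bounds. This proves the expansion.

**Other allocations.** Since $\rho\le\rho_*$, we have $\tau/c\le1$. Start from the design $q$ and annotate its negative reads. One at a time, replace each negative read by a positive read that is made with probability $\tau/c$ and skipped otherwise.

At each step the other reads number at least $qn$. By Proposition 1, the change in information is

$$\mathbb E\big[(\tau/c)I_1-I_0\big]\ge-o(1/n),$$

uniformly over the steps. Therefore

$$\mathrm{EIG}_n(q)\le\mathbb E\,\mathrm{EIG}_N(1)+o(1),\qquad N=\lceil qn\rceil+\mathrm{Binomial}(n-\lceil qn\rceil,\tau/c).$$

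The ratio $N/n$ lies in $[q,1]$ and converges in probability to $q+(1-q)\tau/c$. The expansion now gives the lower bound.

For a noiseless assay, annotations carry no information. Repeat the replacement with probability $c\tau$ and use the second inequality of Proposition 1. The comparison is reversed, which gives the upper bound.

**Prediction.** For a noiseless assay,

$$L_n=\mathbb E\int[\phi(m)+\phi(1-m)]\,d\mathrm p=\rho\,\mathbb EI_1+(1-\rho)\,\mathbb EI_0 .$$

The increments $\mathbb EI_1=\mathrm{EIG}_{n+1}(1)-\mathrm{EIG}_n(1)$ are nonincreasing in $n$, because the reads are conditionally i.i.d. Together with the expansion, this forces $n\,\mathbb EI_1\to d$.

Proposition 1 then places $nL_n$ between $d\rho(1+c_d)-o(1)$ and $d\rho(1+1/c_d)+o(1)$. Since $1+c_d=1/(1-\rho_d)$ and $1+1/c_d=1/\rho_d$, these are the stated bounds. ∎
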